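# Reinforcement Learning with Arbitrary Reward Feedback: Minimax Regret for Every Query Protocol and Segmentation Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for reinforcement learning (RL) with coarse rewards have been derived one feedback model at a time. We treat all such models at once. A feedback protocol is any finite menu of queries whose answers depend, through arbitrary known laws, on the reward sequence of an episode. We define a quantity $W(K)$ that involves one trajectory and no Markov decision process (MDP). For every protocol and every number of episodes $K$, it equals the minimax regret under known transitions, up to logarithms and the complexity of the reward class.

For smooth protocols and $d$-dimensional linear rewards, the minimax regret is $\tilde\Theta(d\sigma\sqrt K)$ for large $K$, where $\sigma^2$ is the optimal Cramér–Rao bound for the return of one trajectory. For any rule on how episodes may be cut into segments, $\sigma^2$ is the minimum effective resistance between the start and the end of the episode, in a network whose edges are the allowed segments. Unknown tabular transitions add only their usual minimax cost and a lower-order term.

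---

An agent that learns from people rarely sees a reward for each step. It sees what an annotator reports about an episode, such as a score, a few thumbs up or down, or the position of the first mistake.

Du et al. (2025) studied how this choice affects learning. They cut an episode of length $H$ into $m$ equal segments. Under binary labels their regret bounds carry a factor $\exp(\frac{Hr_{\max}}{2m})$, while under noisy sums they barely depend on $m$. They analyzed the two label types separately, doubted that a common analysis exists, and asked how an episode should best be divided.

Each new label type or segmentation has so far needed its own algorithm and lower bound. We address the general question: *Given any way of collecting reward feedback, what is the best achievable regret?*

There are three difficulties. (i) A general answer gives no unbiased estimate of any reward. (ii) The agent may choose its query after seeing the trajectory, and the best query depends on the unknown rewards. (iii) The lower bound must hold for each protocol, not only for a worst one.

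Our contributions are as follows.

1. We give one algorithm and one lower bound for all protocols and all $K$. Their ratio does not depend on the protocol, the horizon or the reward scale (Theorems 3.1 and 3.2).
2. For smooth protocols and linear rewards, we determine the minimax regret for large $K$ up to one logarithm, including its dependence on the dimension (Theorems 4.1 and 4.2).
3. We solve the segmentation problem under arbitrary constraints on the cuts. The answer is an effective resistance, attained by random cuts drawn before the episode (Theorem 4.3).
4. We handle unknown transitions with an optimal additive leading term in tabular MDPs, and by a black-box reduction in arbitrary environments (Theorems 3.3 and 3.4).

## 1 Related Work

Efroni et al. (2021) introduced RL with trajectory sums, and Zhang et al. (2025) found its asymptotic tabular rate. Chatterji et al. (2021) studied binary trajectory labels with a different objective.

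The closest works are Du et al. (2025) and its extension to linear MDPs by Liu et al. (2026). For equal segments, the latter prove the rate $\tilde\Theta(d\sqrt{HK})$ under sums. Under binary labels they prove $\Omega(e^{Hr_{\max}/(2m)}d\sqrt{mK})$ and an upper bound that is larger by a polynomial factor. From an upper bound for variable segments, they conclude that feature-dependent cuts help little and that equal segments are best. Section 5 revisits both conclusions.

The decision-estimation coefficient (Foster et al., 2021, 2023) bounds the regret of general interactive problems through a game over all policies and models. In contrast, $W(K)$ depends on neither policies nor dynamics. Wang et al. (2023) reduce preference feedback to reward feedback under an eluder condition. Chen et al. (2025) show that per-step and trajectory feedback can differ exponentially for unstructured reward classes, so our characterization requires a complexity assumption.

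We borrow several tools:

- moduli of continuity (Donoho and Liu, 1991);
- minimax duality for information ratios (Lattimore and Szepesvári, 2019);
- tempered posteriors (Zhang, 2006; Chen et al., 2022);
- the eluder counting argument (Russo and Van Roy, 2013);
- mixture references in lower bounds (Foster et al., 2023), and the hypercube instance for linear bandits (Lattimore and Szepesvári, 2020);
- transition bonuses of order $1/n$ (Lee and Oh, 2025).

The variance $\sigma^2$ is a worst-case $c$-optimal design value (Elfving, 1952). Minimizing effective resistance is a classical convex problem (Ghosh et al., 2008). What is new is that these quantities determine the regret of RL.

## 2 Formulation

We consider an episodic MDP with $S$ states, $A$ actions, horizon $H$, transition kernel $p$ and a known initial distribution. The unknown reward function $r$ takes values in $[-r_{\max},r_{\max}]$. Put
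$$B=Hr_{\max},\qquad \mathcal U=[-r_{\max},r_{\max}]^H,\qquad G(u)=\sum_{h=1}^H u_h .$$
For a reward function $f$ and a trajectory $\tau$, let $f(\tau)\in\mathcal U$ be the reward sequence and $G_f(\tau)=G(f(\tau))$ the return. With $V^\pi=\mathbb E_\pi G_r$ and $V^*=\max_\pi V^\pi$, the regret is
$$\mathcal R(K)=\mathbb E\sum_{k=1}^K\big(V^*-V^{\pi_k}\big).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

**Feedback Protocols.** A protocol $\mathcal P$ is a finite set of queries. Each query $P$ has a known answer law $\nu_P(u)$ for each $u\in\mathcal U$. In episode $k$, the agent plays $\pi_k$, observes $\tau_k$, chooses $P_k\in\mathcal P$ and receives a fresh sample $y_k\sim\nu_{P_k}(r(\tau_k))$.

**Segment Rules.** A segment is an interval of steps. A *rule* is a protocol in which each query is a set of disjoint segments, and the answer is one independent label per segment. For a segment of length $\ell$ and reward sum $z$, a *binary label* is Bernoulli with mean $1/(1+e^{-z})$, and a *sum label* is $\mathcal N(z,\ell)$. The models of Du et al. (2025), with Gaussian noise, have the equal partition as their only query.

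**Reward Classes.** The agent knows a class $\mathcal F\ni r$ of at most $N$ functions, where $N\ge2$. Its *eluder dimension* is the largest $n$ for which there are $\varepsilon\ge B/K$, feasible trajectories $\tau_1,\dots,\tau_n$ and functions $z_i\in\{G_f-G_{f'}:f,f'\in\mathcal F\}$ with
$$|z_i(\tau_i)|>\varepsilon,\qquad \sum_{j<i}z_i(\tau_j)^2\le\varepsilon^2\qquad(i\le n).$$
Let $d_E\ge1$ be an upper bound on it.

*Linear rewards* are all functions bounded by $r_{\max}$ in the span of $d\ge2$ known functions. The tabular case has $d=SA$. We treat them through a net, for which $d_E$ and $\log N$ are $\tilde O(d)$.

**The Grading Cost.** Let $D(\nu,\nu')=1-\int\sqrt{d\nu\,d\nu'}$, and write $D_P(u,u')=D(\nu_P(u),\nu_P(u'))$. A *prior* $\mu$ is a distribution on $\mathcal U$ with at most $N$ atoms. For independent $u,u'\sim\mu$, put
$$g(\mu)=\mathbb E|G(u)-G(u')|,\qquad I(\mu)=\max_{P\in\mathcal P}\mathbb E\,D_P(u,u').$$
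Thus $g$ measures uncertainty about the return, and $I$ measures the information in the best query. The *grading cost* of the protocol is
$$W(K)=\sup_\mu\ g(\mu)\,\min\{K,\,1/I(\mu)\}.$$
The uniform prior on the two extreme constant sequences shows that $W(K)\ge B$.

If there is only one query, $W(K)$ is within a factor 2 of
$$W_2(K)=\sup_{u,u'}|G(u)-G(u')|\,\min\{K,\,1/D_P(u,u')\}.\tag{1}$$
One direction uses two-point priors. The other averages $|G(u)-G(u')|\le W_2(K)(D_P(u,u')+1/K)$.

## 3 Reinforcement Learning with Arbitrary Feedback

This section makes no assumption on the answer laws.

### 3.1 Algorithm GradeUCB for Known Transition

The algorithm uses the answers only to predict the return of each trajectory. It then plans optimistically among reward functions that fit those predictions.

Let $\psi(z)=\min\{z^2,\xi|z|\}$. The parameters $\xi,\gamma>0$ and $\eta\ge0$ must satisfy
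$$\mathbb E\,\psi\big(G(u)-G(u')\big)\le\gamma I(\mu)+\eta\qquad\text{for every prior }\mu.\tag{2}$$

**Algorithm 1 (GradeUCB).** Set $\beta=10\gamma\log(NK)+4\eta K$, and let $w_1$ be uniform on $\mathcal F$. For $k=1,\dots,K$:

1. Let $\mathcal C_k=\{f\in\mathcal F:\sum_{j<k}\psi(G_f(\tau_j)-\hat g_j)\le\beta\}$, or $\mathcal F$ if this set is empty.
2. Choose $(f_k,\pi_k)$ maximizing $\mathbb E_\pi G_f$ over $f\in\mathcal C_k$ and all $\pi$. Play $\pi_k$ and observe $\tau_k$.
3. Let $\mu_k$ be the law of $f(\tau_k)$ for $f\sim w_k$. Let $\hat g_k$ be a median of $G$ under $\mu_k$.
4. Find a distribution $q_k$ on $\mathcal P$ such that, for every $f\in\mathcal F$,
$$\psi(G_f(\tau_k)-\hat g_k)\le10\gamma\,\mathbb E_{P\sim q_k,\,u\sim\mu_k}D_P(u,f(\tau_k))+4\eta .$$
5. Ask $P_k\sim q_k$. Multiply each $w_k(f)$ by the square root of the likelihood of $y_k$ under $f$, and normalize to get $w_{k+1}$.

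Line 4 is always feasible (Lemma A.1). It ensures that whenever the prediction is far off, the query is informative, whichever reward function is the true one.

**Theorem 3.1.** *For every protocol and every $K$, GradeUCB with $\xi=B/K$, $\gamma=\xi W(K)$ and $\eta=\gamma/K$ satisfies*
$$\mathcal R(K)\lesssim d_E\log(2K)\log(NK)\,W(K).$$

### 3.2 Regret Lower Bound for Known Transition

**Theorem 3.2.** *Fix any protocol, $K\ge1$ and $N\ge2$. There is a known deterministic MDP with $2H-1$ states and two actions, together with a class of at most $N$ reward functions of eluder dimension at most 1, on which every algorithm has worst-case regret*
$$\mathcal R(K)\gtrsim W(K)/\log(2K).$$

For given $d_E$ and $N$, the two theorems identify the entire dependence of the minimax regret on the horizon, the reward scale, the cuts and the label model.

*Proof Sketch.* The agent chooses between two corridors. The first has rewards drawn from a hardest prior. The second has a known return that splits this prior. For about $1/I(\mu)$ episodes, no querying strategy distinguishes the true answers from answers generated by a fresh draw from $\mu$ each time. Appendix A.2 gives the full proof.

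### 3.3 Algorithm GradeUCB-Tran for Unknown Transition

Let $n=n_k(s,a)$ be the number of visits before episode $k$, and let $\hat{\mathbb E}$ denote expectation under the empirical kernel. Put $\iota=\log(3SAH^2K^2)$, $\zeta=\min\{1,\sqrt{SA/K}\}$ and
$$b_k(s,a)=\min\Big\{2B,\frac{3B\iota}{\zeta n}\Big\}+4H^2B\min\Big\{1,\frac{S\iota}{n}\Big\}.$$
GradeUCB-Tran replaces the objective in Line 2 by $\hat{\mathbb E}_\pi[G_f+\sum_hb_k(s_h,a_h)]$.

**Theorem 3.3.** *With unknown $p$, GradeUCB-Tran satisfies the upper bounds of Theorems 3.1, 4.1 and 4.3 with the additional term*
$$\tilde O\big(B\sqrt{SAK}+BH^4SA(H+S)\big).$$

The leading term is necessary under every protocol. Du et al. (2025, Appendix D.5) prove $\Omega(B\sqrt{SAK})$ for $S\ge3$, $A,H\ge2$ and $K>SA$. Their instances share one reward function, so no query is informative on them.

Other environments are covered by a reduction. Let $\nu'$ be any feedback law, such as noisy per-step rewards or noisy returns. Define
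$$\Gamma=\sup_\mu\ \mathbb E\,D(\nu'(u),\nu'(u'))\,/\,I(\mu),\qquad 0/0:=0.$$

**Theorem 3.4.** *Let the dynamics be arbitrary and unknown, and assume only that $r\in\mathcal F$ and $0<\Gamma<\infty$. Suppose an algorithm finds an $\epsilon$-optimal policy with probability $1-\delta$ from $T$ episodes with feedback $\nu'$. Then one can be found with probability $1-2\delta$ from $T\lceil80\Gamma\delta^{-3}\log N\rceil$ episodes with protocol $\mathcal P$.*

## 4 Reinforcement Learning with Regular Feedback

For smooth protocols we also obtain the exact dependence on the dimension. Call $\mathcal P$ *regular* if there is a matrix $M$ such that:

- the square-root density of $\nu_P(u)$ is $\chi_P(Mu)$, where $\chi_P$ is a continuously differentiable map from a neighborhood of $M\mathcal U$ into $L^2$;
- the joint map $(\chi_P)_{P\in\mathcal P}$ is injective on $M\mathcal U$ and has injective derivative there;
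- $G(u)$ is a linear function of $Mu$.

Individual rewards need not be identifiable. The Fisher information in direction $v$ is $F_P(u)[v]=4\|\chi_P'(Mu)Mv\|^2$. Define $\sigma\in(0,\infty)$ by
$$\frac1{\sigma^2}=\inf_{u\in\mathcal U}\ \inf_{v:\,G(v)=1}\ \max_{P\in\mathcal P}F_P(u)[v].\tag{3}$$
By Sion's minimax theorem, each $u$ has a distribution $q$ on queries with
$$G(v)^2\le\sigma^2\,\mathbb E_{P\sim q}F_P(u)[v]\qquad\text{for all }v.\tag{4}$$
So $\sigma^2$ is the Cramér–Rao bound for the return under the best random query, at the worst reward sequence. Below, $C_{\mathcal P}$ depends only on the protocol, including $H$ and $r_{\max}$.

### 4.1 Algorithm GradeUCB for Known Transition

**Theorem 4.1.** *For every regular protocol and linear rewards, GradeUCB with the parameters of Appendix B.1 satisfies*
$$\mathcal R(K)\lesssim d\sigma\sqrt K\log(dK)+C_{\mathcal P}\,d^2\log^3(dK).$$

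### 4.2 Regret Lower Bound for Known Transition

**Theorem 4.2.** *For every regular protocol, $d\ge2$ and $K\ge C_{\mathcal P}d^2$, there is a known MDP with $d$-dimensional linear rewards on which every algorithm has worst-case regret at least $(d-1)\sigma\sqrt{K/32}$.*

### 4.3 Optimal Segmentation

Consider any rule. Assume that the label law on a segment of length $\ell$ is an injective function of the reward sum $z$, with a continuously differentiable square-root density. Assume also that its Fisher information is positive and is smallest over $|z|\le\ell r_{\max}$ at $z=\ell r_{\max}$. Write this minimum as $1/\kappa_\ell$. Then
$$\kappa_\ell=2+2\cosh(\ell r_{\max})\ \text{ for binary labels},\qquad \kappa_\ell=\ell\ \text{ for sum labels}.$$

Given a distribution $q$ on queries, build an electrical network on the cut points $0,1,\dots,H$. A segment $J=\{c+1,\dots,c'\}$ is an edge between $c$ and $c'$ with conductance $q_J/\kappa_{|J|}$, where $q_J$ is the probability that $J$ is labeled. Let $R_{\rm eff}(q)$ be the effective resistance between $0$ and $H$.

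**Theorem 4.3.** *If the allowed segments do not connect $0$ to $H$, then $W(K)\ge r_{\max}K/2$. Otherwise the rule is regular and*
$$\sigma^2=\min_qR_{\rm eff}(q).$$
*The same $\sigma$ is attained by drawing every query in advance from one minimizer $q^*$. For binary or sum labels and linear rewards, GradeUCB achieves, for every $K$,*
$$\mathcal R(K)=\tilde O\big(d\sigma\sqrt K+r_{\max}H^4d^2\big).$$

## 5 Examples

**Fixed cuts.** Resistances in series add, so a fixed partition with lengths $\ell_i$ has $\sigma^2=\sum_i\kappa_{\ell_i}$. For binary labels on equal segments, the regret is $\tilde O(e^{Hr_{\max}/(2m)}d\sqrt{mK})$ plus a lower-order term. This matches the lower bound of Liu et al. (2026).

**Sum labels.** Every rule that allows a partition has $\sigma^2=H$. The series formula gives the upper bound, and $v\equiv1/H$ in (3) gives the lower bound.

**Ratings.** If each label is $\mathcal N(z,1)$ regardless of length, then $m$ equal segments have $\sigma^2=m$. Here more segments hurt.

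**Any constraint on the cuts.** Give each allowed segment the edge length $\sqrt{\kappa_{|J|}}$, and let $L$ be the shortest-path distance from $0$ to $H$. If each query has at most $m$ segments, then
$$L^2/m\le\sigma^2\le L^2\tag{5}$$
(Appendix B.3). With one label per episode, $\sigma=L$ exactly.

For binary labels, let $\ell^*$ be the smallest $\ell$ such that allowed segments of length at most $\ell$ connect $0$ to $H$. Then (5) gives
$$e^{\ell^*r_{\max}}/m\le\sigma^2\le4H^2e^{\ell^*r_{\max}},$$
so $\ell^*$ determines the exponential factor for every rule. Paths may run backwards. For example, windows of lengths 4 and 5 cannot tile $H=7$, but they suffice through $0,5,1,6,2,7$.

For the worst case over known MDPs with linear rewards, this settles both conclusions of Liu et al. (2026). Trajectory-dependent cuts gain at most a logarithm for large $K$. Equal segments are best among *fixed* partitions into $m$ parts, by convexity of $\kappa_\ell$. They are exponentially suboptimal whenever the rule permits $\ell^*\ll H/m$.

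**First mistake.** Suppose each step receives a binary label and only the position of the first 0 is reported. The Fisher matrix is diagonal, and entry $h$ is the probability of reaching step $h$ times the information in its label. The worst case is $u\equiv-r_{\max}$, which gives
$$\sigma^2=\kappa_1\sum_{h=0}^{H-1}(1+e^{r_{\max}})^h .$$
This is exponential in $H$ even for very small rewards.

**Every number of episodes.** For binary labels on $m$ equal segments, Appendix B.4 shows that
$$W(K)\asymp B+\min\Big\{BK,\ mK\log\Big(1+\sqrt{\tfrac{\kappa_{H/m}}{mK}}\Big)\Big\}.\tag{6}$$
This includes the saturated regime of small $K$, which the lower bound of Du et al. (2025) excludes.

## 6 Conclusion

For reward classes of bounded complexity, the worst-case cost of a feedback protocol is governed by how well it reveals the return of one trajectory. For smooth protocols this is a Cramér–Rao bound, and for segment rules it is an effective resistance.

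The results have three limitations. The algorithms enumerate the reward class and are not computationally efficient. The answer laws must be known. Finally, Theorems 3.1 and 3.2 differ by $\tilde O(d_E\log N)$, and Theorem 4.2 uses exponentially many actions, so we do not determine the sharp tabular dependence on $S$ and $A$.

# Appendix

We use three standard facts throughout: $\sqrt D$ is a metric, $D$ is convex, and total variation is at most $\sqrt{2D}$.

## A Proofs for RL with Arbitrary Feedback

### A.1 Proof for the Regret Upper Bound with Known Transition

**Lemma A.1.** *Under (2), Line 4 is feasible.*

*Proof.* Write $\mu=\mu_k$. Let $\mu'$ be any distribution on $\{f(\tau_k):f\in\mathcal F\}$. Then $\bar\mu=(\mu+\mu')/2$ has at most $N$ atoms.

Since $D_P(u,\tilde u)\le2D_P(u,u')+2D_P(\tilde u,u')$, the means of $D_P$ under $\mu\otimes\mu$ and $\mu'\otimes\mu'$ are at most four times its mean under $\mu\otimes\mu'$. Hence
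$$I(\bar\mu)\le\tfrac52\max_P\mathbb E_{\mu\otimes\mu'}D_P.\tag{7}$$
For any real $x$, at least half the mass of $\mu$ has $|G(u)-x|\ge|\hat g_k-x|$. Using this, then (2) and (7),
$$\begin{aligned}
\mathbb E_{\mu'}\psi(G(u')-\hat g_k)&\le2\,\mathbb E_{\mu\otimes\mu'}\psi(G(u)-G(u'))\\
&\le4\,\mathbb E_{\bar\mu\otimes\bar\mu}\psi(G(u)-G(u'))\\
&\le10\gamma\max_P\mathbb E_{\mu\otimes\mu'}D_P+4\eta.
\end{aligned}$$
This holds for every $\mu'$, so the minimax theorem for finite games gives $q_k$. ∎

**Lemma A.2.** *Let $X_k=\mathbb E_{P\sim q_k,u\sim\mu_k}D_P(u,r(\tau_k))$. For any adaptive choice of policies and query distributions, $\mathbb E\exp(\sum_{k\le K}X_k)\le N$.*

*Proof.* Let $\Phi_k$ be the sum over $f\in\mathcal F$ of the square root of the likelihood ratio of $y_1,\dots,y_{k-1}$ under $f$ against $r$. Then $\Phi_1\le N$, and $\Phi_k\ge1$ because $r\in\mathcal F$.

Given the past and $\tau_k$, the mean of $\Phi_{k+1}$ is $\Phi_k(1-X_k)\le\Phi_ke^{-X_k}$. So $\Phi_{k+1}\exp(\sum_{j\le k}X_j)$ is a supermartingale. ∎

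Put $z_k=G_{f_k}-G_r$ and $\mathcal E=\mathbb E\sum_k|z_k(\tau_k)|$.

**Lemma A.3.** *Assume (2), and let $f_k\in\mathcal C_k$ and $\pi_k$ be chosen from the past in any way. With probability at least $1-1/K$, we have $r\in\mathcal C_k$ for all $k$. Moreover,*
$$\mathcal E\lesssim\sqrt{\beta d_EK}+\frac{\beta d_E\log(2K)}{\xi}+Bd_E.\tag{8}$$

*Proof.* By Lemma A.2, $\sum_kX_k\le\log(NK)$ with probability at least $1-1/K$. The complement contributes at most $2B$ to $\mathcal E$.

On this event, Line 4 with $f=r$ shows that $r$ satisfies the constraint in Line 1 for all $k$. Since $\psi(x+y)\le4\psi(x)+4\psi(y)$,
$$\sum_{j<k}\psi(z_k(\tau_j))\le8\beta.\tag{9}$$

Fix $\varepsilon\ge B/K$. Go through the episodes with $|z_k(\tau_k)|>\varepsilon$ in order. Place each in the first bucket whose current members satisfy $\sum_jz_k(\tau_j)^2\le\varepsilon^2$. By definition of the eluder dimension, each bucket has at most $d_E$ members.

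The map $x\mapsto\psi(\sqrt x)$ is nondecreasing and subadditive. So every bucket that rejects $k$ contributes at least $\psi(\varepsilon)$ to (9). At most $1+8\beta/\psi(\varepsilon)$ buckets are therefore used, and
$$\sum_k|z_k(\tau_k)|\le B+\int_{B/K}^{2B}\min\Big\{K,\ d_E\Big(1+\frac{8\beta}{\varepsilon^2}+\frac{8\beta}{\xi\varepsilon}\Big)\Big\}\,d\varepsilon .$$
Now use $\int_0^\infty\min\{K,c/\varepsilon^2\}\,d\varepsilon=2\sqrt{cK}$. ∎

*Proof of Theorem 3.1.* If $r\in\mathcal C_k$, Line 2 gives $V^*-V^{\pi_k}\le\mathbb E_{\pi_k}z_k$. Hence $\mathcal R(K)\le\mathcal E+2B$, and (8) bounds the regret whenever (2) holds.

By definition, $g(\mu)\le W(K)(I(\mu)+1/K)$. Since $\psi(z)\le\xi|z|$, the stated parameters satisfy (2). They give $\beta\lesssim\xi W(K)\log(NK)$. Substitute this into (8), and use $\xi K=B\le W(K)$. ∎

### A.2 Proof for the Regret Lower Bound with Known Transition

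*Proof of Theorem 3.2.* The first action selects one of two corridors, and later actions have no effect. Corridor 1 has an unknown reward sequence $u$. Corridor 2 has a known constant reward. Differences of returns vanish on corridor 2 and are constant on corridor 1, so the eluder dimension is at most 1.

Choose a prior $\mu$ with $g\min\{K,1/I\}\ge W(K)/2$, where $g=g(\mu)$ and $I=I(\mu)$.

If $g\le4B/K$, then $W(K)\le8B$. Take $u\equiv\pm r_{\max}$ and give corridor 2 reward 0. The first episode costs at least $B/2$ for one of the two signs, which proves the claim.

Otherwise, let $\bar g$ be a median of $G$ under $\mu$. Then
$$g\le2\,\mathbb E|G-\bar g|\le\frac{2B}K+2\int_{B/K}^{2B}\mu(|G-\bar g|\ge t)\,dt,$$
so the integral is at least $g/4$. Hence, for some $t$, one of the two tails at distance $t$ from $\bar g$ has mass $\alpha$ with
$$t\alpha\ge\frac{g}{8\log(2K)}.$$
Suppose it is the upper tail; the other case is symmetric. The sets $\mathcal U_+=\{G\ge\bar g+t\}$ and $\mathcal U_-=\{G\le\bar g\}$ both have mass at least $\alpha/2$. Let $u$ range over the atoms of $\mu$, and give corridor 2 the return $\bar g+t/2$.

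Put $n=\min\{K,1+\lfloor2^{-11}\alpha/I\rfloor\}$, with $n=K$ if $I=0$. Fix an algorithm. Let $\mathbb Q$ be the experiment in which queries on corridor 1 are answered from $\bar\nu_P=\mathbb E_{u'\sim\mu}\nu_P(u')$, and queries on corridor 2 are answered truthfully. Define
$$\Sigma_u=\sum_{k<n}D(\nu_{P_k}(u),\bar\nu_{P_k}).$$
By convexity, $\mathbb E_{u\sim\mu}\mathbb E_{\mathbb Q}\Sigma_u\le(n-1)I\le2^{-11}\alpha$. So each of $\mathcal U_\pm$ contains an atom with $\mathbb E_{\mathbb Q}\Sigma_u\le2^{-10}$.

Under $\mathbb Q$, some corridor is chosen in at least half of the first $n$ episodes with probability at least $1/2$. This event depends on only $n-1$ answers. Of the two atoms, take the one that makes this corridor worse by at least $t/2$.

By Lemma C.1(ii) with $s=2^{-7}$, the event has probability at least $\frac12-\frac18-\frac18=\frac14$ under this atom. Therefore
$$\mathcal R(K)\ge\frac{nt}{16}\ge2^{-15}\,t\alpha\min\{K,1/I\}\gtrsim\frac{W(K)}{\log(2K)}.\qquad∎$$

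### A.3 Proofs for Unknown Transition

*Proof of Theorem 3.3.* Let $V_h^*$ and $Q_h^*$ be the true optimal value functions. Let $\hat p$ be the empirical kernel in episode $k$, arbitrary at unvisited pairs. Write $n_h=n_k(s_h,a_h)$ and $v_h=\operatorname{Var}_{p(\cdot|s_h,a_h)}V^*_{h+1}$. Define the nonnegative trajectory functions
$$\Delta=\sum_h\big(V_h^*(s_h)-Q_h^*(s_h,a_h)\big),\qquad Y=\frac\zeta B\sum_hv_h,$$
$$T=\sum_h\min\Big\{2B,\frac{3B\iota}{\zeta n_h}\Big\},\qquad Z=\sum_h\min\Big\{1,\frac{S\iota}{n_h}\Big\}.$$
We have $\Delta,T\le2HB$, $Y\le HB$, $Z\le H$ and $\mathbb E_\pi\Delta=V^*-V^\pi$. For every policy, telescoping gives
$$\mathbb E_\pi\sum_hv_h\le\mathbb E_\pi\sum_h\big(V_h^*(s_h)^2-(pV^*_{h+1})^2\big)\le2B(B+\mathbb E_\pi\Delta)\le6B^2.$$
So $\mathbb E_\pi Y\le6\zeta B$.

*Concentration.* Apply Bernstein's inequality, the method of types and $D\le\mathrm{KL}/2$, with a union bound over $(s,a,h)$ and $n\le KH$. With probability at least $1-1/K$, in all episodes,
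$$|(\hat p-p)V^*_{h+1}|\le\sqrt{\frac{2v_h\iota}{n_h}}+\frac{2B\iota}{n_h}\le\frac{\zeta v_h}B+\frac{3B\iota}{\zeta n_h},\qquad D(\hat p,p)\le\frac{S\iota}{n_h}.$$
Also $|(\hat p-p)V^*_{h+1}|\le2B$. Telescoping under $\hat p$ therefore gives
$$\big|\hat{\mathbb E}_\pi G_r-V^*+\hat{\mathbb E}_\pi\Delta\big|=\Big|\hat{\mathbb E}_\pi\sum_h(\hat p-p)V^*_{h+1}\Big|\le\hat{\mathbb E}_\pi[Y+T].\tag{10}$$

*Change of kernel.* Replace one kernel by the other, one step at a time. The triangle inequality for $\sqrt D$ and Cauchy–Schwarz show that the two trajectory laws have $D\le H\min\{\mathbb E_\pi Z,\hat{\mathbb E}_\pi Z\}$. For $0\le X\le\bar X$, the triangle inequality in $L^2$ then gives
$$\hat{\mathbb E}_\pi X\le2\,\mathbb E_\pi X+4\bar XH\min\{\mathbb E_\pi Z,\hat{\mathbb E}_\pi Z\}.\tag{11}$$
The same holds with the kernels exchanged.

*Optimism.* Suppose $r\in\mathcal C_k$. A policy that is greedy for $Q^*$ has $\Delta=0$ under any kernel. By (10) and (11) applied to $Y$, its objective value with $f=r$ is at least $V^*-12\zeta B$.

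By (10), the objective value of $(f_k,\pi_k)$ is at most
$$V^*-\hat{\mathbb E}_{\pi_k}\Delta+\hat{\mathbb E}_{\pi_k}\big[|z_k|+Y+2T+4H^2BZ\big].$$
The function in brackets is at most $11H^3B$. Compare the two values, and apply (11) to this function and, in reverse, to $\Delta$. This yields
$$V^*-V^{\pi_k}\lesssim\zeta B+\mathbb E_{\pi_k}\big[|z_k|+T+H^4BZ\big].$$

*Summation.* Each pair has fewer than $2H$ visits in episodes that start with its count below $H$. After that, its $j$-th visit has $n_h\ge j/2$. Thus
$$\sum_{k,h}\min\{x,y/n_h\}\le2SA(Hx+y\iota)\qquad(x,y\ge0).$$
The failure events cost at most $4B$, so
$$\mathcal R(K)\lesssim\mathcal E+\zeta BK+\frac{SAB\iota^2}{\zeta}+H^4BSA(H+S\iota^2).$$
Substitute $\zeta$. All three cited upper bounds are derived from (8), which applies here unchanged. ∎

*Proof of Theorem 3.4.* As in Lemma A.1, inequality (7) and the minimax theorem give a distribution $q_k$ such that, for all $f\in\mathcal F$,
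$$\mathbb E_{u\sim\mu_k}D\big(\nu'(u),\nu'(f(\tau_k))\big)\le5\Gamma\,\mathbb E_{P\sim q_k,\,u\sim\mu_k}D_P(u,f(\tau_k)).$$
Use these queries and the update in Line 5.

Play each policy requested by the given algorithm for $n=\lceil80\Gamma\delta^{-3}\log N\rceil$ episodes. Then pick one of these episodes $k$ uniformly. Give the algorithm $\tau_k$ and a sample from $\mathbb E_{u\sim\mu_k}\nu'(u)$. Call this experiment $\mathbb Q$.

Let $\mathbb P$ be the same experiment with the sample drawn from $\nu'(r(\tau_k))$. Under $\mathbb P$ the algorithm sees a genuine run, so it fails with probability at most $\delta$.

Lemma A.2 and Jensen's inequality give $\mathbb E_{\mathbb Q}\sum_kX_k\le\log N$. By convexity, the conditional distances between the two experiments have expected sum at most $5\Gamma\log N/n$ under $\mathbb Q$. Lemma C.1(ii) with $s=\delta^2/8$ bounds the failure probability under $\mathbb Q$ by $2\delta$. ∎

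## B Proofs for RL with Regular Feedback

### B.1 Proof for the Regret Upper Bound

*Proof of Theorem 4.1.* We verify (2) with $\gamma=18\sigma^2$ and $\eta=0$. Write $v=u-u'$.

There is a constant $c_1$, depending on the protocol, such that
$$\|Mv\|^2\le\frac{c_1}{|\mathcal P|}\sum_PD_P(u,u')\qquad\text{for all }u,u'\in\mathcal U.$$
Otherwise, take a convergent sequence of pairs along which $\sum_PD_P/\|Mv\|^2\to0$. Injectivity forces $Mv\to0$. A limit of $Mv/\|Mv\|$ then lies in the kernel of the joint derivative, a contradiction.

The derivatives are uniformly continuous on the compact convex set $M\mathcal U$. So there is $\delta>0$ such that, for all $P$,
$$F_P(\bar u)[v]\le16D_P(u,u')+\|Mv\|^2/c_1\tag{12}$$
whenever $u,u',\bar u\in\mathcal U$ and both $Mu$ and $Mu'$ are within $\delta$ of $M\bar u$.

Fix a prior $\mu$. Then $\mathbb E\|Mv\|^2\le c_1I(\mu)$, so some atom $\bar u$ has $\mathbb E\|M(u-\bar u)\|^2\le c_1I(\mu)$. By Markov's inequality, (12) applies except with probability at most $2c_1I(\mu)/\delta^2$.

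Use (4) at $\bar u$ when (12) applies, and $\psi(G(v))\le2B\xi$ otherwise. This gives
$$\mathbb E\,\psi(G(v))\le17\sigma^2I(\mu)+4B\xi c_1I(\mu)/\delta^2 .$$
So (2) holds with $\xi=\sigma^2\delta^2/(4Bc_1)$.

Let $\mathcal F$ be an $(r_{\max}/K^2)$-net of the linear class in the supremum norm, with $N\le(1+2K^2)^d$. Lemma C.2 gives $d_E\lesssim d\log(dK)$. Then (8) proves the bound for $r\in\mathcal F$.

The answer laws are Lipschitz in total variation. Replacing $r$ by its nearest net point changes the law of the run by at most $C_{\mathcal P}/K$ and each value by at most $B/K^2$. It therefore changes the regret by at most a constant depending on the protocol. ∎

### B.2 Proof for the Regret Lower Bound

*Proof of Theorem 4.2.* By (3) and continuity, there are an interior point $u$, a direction $v$ with $G(v)=1$, and $z_0>0$ with the following property. For all $|z|\le z_0$ and all $P$, we have $u+zv\in\mathcal U$ and $F_P(u+zv)[v]\le2/\sigma^2$. Integrating along this line gives
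$$D_P(u+zv,u+z'v)\le\frac{(z-z')^2}{4\sigma^2}\qquad(|z|,|z'|\le z_0).$$

The first action selects a corridor $x\in\{\pm1\}^{d-1}$. For a hidden $\theta\in\{\pm1\}^{d-1}$, this corridor has reward sequence
$$u+\varepsilon\langle x,\theta\rangle v,\qquad\varepsilon=\sigma/\sqrt{8K}.$$
These rewards lie in the span of the $d$ functions $u_h$ and $v_hx_i$. They stay on the line segment above when $K\ge d^2\sigma^2/(8z_0^2)$.

Flipping one $\theta_i$ changes every answer law by $D\le1/(8K)$. By Lemma C.1(i), it changes the law of the run by at most $1/2$ in total variation. For uniform $\theta$, each episode therefore has $x_i\ne\theta_i$ with probability at least $1/4$. Each mismatch costs $2\varepsilon$, so the average regret is at least $(d-1)K\varepsilon/2$. ∎

### B.3 Proof for Optimal Segmentation

*Proof of Theorem 4.3.* For $v\in\mathbb R^H$, define the potential $\phi(c)=\sum_{h\le c}v_h$. Then $G(v)=\phi(H)-\phi(0)$, and the segment sum $v(J)$ is the potential difference across the edge $J$.

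Suppose $0$ and $H$ are not connected. Let $\phi$ be $0$ on the component of $0$ and $r_{\max}$ elsewhere. The sequences $0$ and $v$ lie in $\mathcal U$ and have identical answer laws, while their returns differ by $r_{\max}$. So $W(K)\ge r_{\max}K/2$.

Otherwise, let $Mu$ list the sums over all allowed segments. The return is a signed sum of these along a path, and the assumptions on the labels give regularity. Fisher information adds over independent labels, so
$$F_P(u)[v]\ge Q_P(v):=\sum_{J\in P}\frac{v(J)^2}{\kappa_{|J|}},$$
with equality at $u\equiv r_{\max}$. Sion's theorem and the Dirichlet principle now give
$$\frac1{\sigma^2}=\inf_{G(v)=1}\max_PQ_P(v)=\max_q\inf_{G(v)=1}\sum_J\frac{q_J}{\kappa_{|J|}}v(J)^2=\max_q\frac1{R_{\rm eff}(q)}.\tag{13}$$
The single query "draw $P\sim q^*$ and report $P$ with its labels" is regular by the same argument. It has the same $\sigma$ by (13).

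It remains to prove the explicit bound. Write $v=u-u'$. A sum label has affinity $1-D=\exp(-v(J)^2/(8\kappa_{|J|}))$.

A binary label has square-root density $(\cos\omega,\sin\omega)$ with $\omega\in[0,\pi/2]$ and $d\omega/dz\ge1/(2\sqrt{\kappa_{|J|}})$. Its affinity is $\cos(\omega-\omega')\le e^{-(\omega-\omega')^2/2}$, which is at most the same expression. In both cases,
$$D_P(u,u')\ge1-e^{-Q_P(v)/8}\ge\tfrac19\min\{1,Q_P(v)\}.$$

Let $q$ be the average of $q^*$ and a distribution that labels each allowed segment with probability at least $1/H^2$. Put $D_q=\mathbb E_{P\sim q}D_P(u,u')$. There are two cases.

- If $D_q<1/(18H^3)$, every allowed segment has $v(J)^2/\kappa_{|J|}\le1/H$. Then $Q_P(v)\le1$ for all $P$, and $G(v)^2\le\sigma^2\mathbb E_{P\sim q^*}Q_P(v)\le18\sigma^2D_q$.
- Otherwise, $\xi|G(v)|\le36\xi BH^3D_q$.

So (2) holds with $\gamma=18\sigma^2$, $\eta=0$ and $\xi=\sigma^2/(2BH^3)$.

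Use a net of precision $\min\{r_{\max},1/H\}/K^2$. Rounding $r$ to the net changes each answer law by at most $K^{-2}$ in total variation, and hence the regret by $O(B)$. Inequality (8) gives the claim. ∎

*Proof of (5).* Summing along a shortest path shows that $\max_J|v(J)|/\sqrt{\kappa_{|J|}}\ge1/L$ whenever $G(v)=1$. Equality holds for $\phi(c)=\min\{1,\operatorname{dist}(0,c)/L\}$. Moreover, $\max_PQ_P(v)$ lies between $\max_Jv(J)^2/\kappa_{|J|}$ and $m$ times that quantity. Apply (13). ∎

### B.4 Proof for Every Number of Episodes

*Proof of (6).* We evaluate (1). Put $b=Hr_{\max}/m$ and $\kappa=\kappa_{H/m}\asymp e^b$. The angle of a binary label satisfies $d\omega/dz\asymp e^{-|z|/2}$. If $\delta_i$ is the difference of angles on segment $i$ and $y=\sum_i\delta_i^2$, then
$$D_P=1-\prod_i\cos\delta_i\asymp\min\{1,y\}.$$

Suppose two segment sums in $[-b,b]$ differ by $x_i\ge0$. At least half of the interval between them lies on one side of $0$, so $|\delta_i|\gtrsim e^{-b/2}(e^{x_i/4}-1)$. By concavity,
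$$|G(u)-G(u')|\lesssim\varphi(y):=m\log\big(1+\sqrt{\kappa y/m}\big).$$
Pairs with $y\ge1$ contribute $O(B)$ to (1). For the other pairs, monotonicity and concavity give $\varphi(y)\min\{K,1/y\}\le K\varphi(1/K)$. Together with $W(K)\le2BK$, this proves the upper bound.

For the lower bound, take constant sequences with segment sums $b$ and $b-x$, where $x=\min\{b,\varphi(1/K)/m\}$. Then $|\delta_i|\lesssim e^{-b/2}(e^{x/2}-1)\lesssim(mK)^{-1/2}$, so $D_P\lesssim1/K$ and $W(K)\gtrsim mxK$. Finally, $W(K)\ge B$. ∎

## C Technical Tools

**Lemma C.1.** *Let $\mathbb P$ and $\mathbb Q$ be laws of a finite sequence of observations. Let $D_k$ be the distance $D$ between the conditional laws of the $k$-th observation given the history, and let $s\in(0,1)$.*

*(i) If $\sum_kD_k\le s$ on every history, then $D(\mathbb P,\mathbb Q)\le s$.*

*(ii) For every event $E$,*
$$\mathbb P(E)\ge\mathbb Q(E)-\frac{\mathbb E_{\mathbb Q}\sum_kD_k}{s}-\sqrt{2s}.$$

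*Proof.* For (i), condition on the first observation and use induction on the length. The affinity is at least $(1-D_1)(1-(s-D_1))\ge1-s$.

For (ii), let $\mathbb P'$ follow $\mathbb P$ while the running sum, including the current step, is at most $s$, and follow $\mathbb Q$ afterwards. By (i), $\mathbb P'$ and $\mathbb Q$ are within $\sqrt{2s}$ in total variation. On $F=\{\sum_kD_k\le s\}$, the laws $\mathbb P$ and $\mathbb P'$ agree. Hence $\mathbb P(E)\ge\mathbb Q(E\cap F)-\sqrt{2s}$, and Markov's inequality bounds $\mathbb Q(F^c)$. ∎

**Lemma C.2** (after Russo and Van Roy, 2013). *Linear rewards have eluder dimension $O(d\log(dK))$.*

*Proof.* Returns are linear in the summed features. We may assume these span $\mathbb R^d$. Choose $d$ trajectories whose summed features have maximal absolute determinant. In this basis, Cramer's rule gives every trajectory coordinates $x\in[-1,1]^d$. Every difference of returns is $\langle x,\vartheta\rangle$ for some $\vartheta$ with $\|\vartheta\|_\infty\le2B$.

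For an eluder sequence of length $n$ at scale $\varepsilon$, put
$$\Lambda_i=\frac{\varepsilon^2}{4B^2d}\,\mathrm{Id}+\sum_{j<i}x_jx_j^\top .$$
Then $\|\vartheta_i\|^2_{\Lambda_i}\le2\varepsilon^2$, so $\|x_i\|^2_{\Lambda_i^{-1}}>1/2$. Comparing determinant and trace gives $(3/2)^n\le(1+4ndK^2)^d$, and hence $n\lesssim d\log(dK)$. ∎
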